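# A Tower Law for Holidays in Pinwheel Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pinwheel Scheduling, a machine performs at most one task per day, forever, and task $i$ must be performed at least once in any $a_i$ consecutive days. A day without a task is a *holiday*. Gąsieniec, Smith and Wild asked how long one may have to wait for a holiday; their proposed bound of $2^k$ days for $k$ tasks has since been refuted. We bound the wait independently of the number of tasks and of the $a_i$. If an instance has a valid schedule in which an $\varepsilon$-fraction of the days are holidays, then it has a valid schedule with a holiday every $G(\varepsilon)$ days. We prove that the smallest such $G(\varepsilon)$ is a tower of twos of height $\Theta(\log(1/\varepsilon))$. For the same instances, we show that (1) all $a_i$ can be capped at $O_\varepsilon(k)$, and (2) a valid schedule whose fraction of holidays is within $\varepsilon$ of the optimum can be computed in fixed-parameter polynomial time with parameter $1/\varepsilon$.

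## 1 Introduction

A Pinwheel Scheduling instance is a list $A=(a_1,\dots,a_k)$ of positive integers, called *frequencies*. A schedule assigns to each day either one task or a *holiday*. It is *valid* if any $a_i$ consecutive days contain task $i$, for every $i$. The *density* of $A$ is $\sum_i 1/a_i$. Density at most $1$ is necessary for a valid schedule to exist, and density at most $5/6$ is sufficient [1, 10].

Whether $A$ can accept further tasks depends on its holidays. Call $A$ *loosely schedulable* if some valid periodic schedule contains one. The room left by such an instance can be measured in two ways.

- The *holiday density* $h(A)$ is the largest fraction of holidays in a valid periodic schedule.
- The *holiday gap* $g(A)$ is the least $g$ such that some valid schedule has a holiday in any $g$ consecutive days.

Thus $g(A)$ is the smallest frequency of a task that can be added to $A$. It governs the search for Pareto surfaces by Gąsieniec, Smith and Wild, who bounded the frequencies on these surfaces doubly exponentially in $k$ and proposed the following.

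**Conjecture 1.1 ($2^k$ Conjecture [7]).** *Every loosely schedulable instance with $k$ tasks has $g(A)\le 2^k$.*

They proved it equivalent to their *Kernel Conjecture*, which says that capping all frequencies at $2^{k-1}$ preserves schedulability. Both are now known to be false [14, 3].

Clearly $g(A)\ge 1/h(A)$, so the wait is long when holidays are scarce. Is scarcity the only reason? If a machine can be idle $1\%$ of the time, can its tasks still force arbitrarily long stretches of uninterrupted work? Define
$$G(\varepsilon)=\sup\{g(A): h(A)\ge\varepsilon\},$$
where the supremum is over instances of all sizes. We show that $G$ is finite and determine its growth. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$.

**Theorem 1.2 (Tower law).** *There are constants $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$\operatorname{tow}\big(\lfloor c_1\log(1/\varepsilon)\rfloor\big)\;\le\;G(\varepsilon)\;\le\;\operatorname{tow}\big(\lceil c_2\log(1/\varepsilon)\rceil\big).$$

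The upper bound comes with a structural result. When $h(A)\ge\varepsilon$, the holidays can be made periodic, with a period bounded in terms of $\varepsilon$, at a loss of less than $\varepsilon$ in holiday density. For these instances we obtain a version of the Kernel Conjecture with a *linear* cap, and an approximation scheme that misses no deadline.

The lower bound shows that no elementary function of $1/h(A)$ bounds $g(A)$. We build a hierarchy of instances. Each level runs an error-correcting counter on the holidays of the previous level, and passes on a constant fraction of those holidays.

**Outline.** After discussing related work, we collect basic facts in Section 2. Section 3 proves the upper bound and its consequences. Section 4 builds the hierarchy for the lower bound, and Section 5 supplies its first level. Section 6 lists open questions. Notation introduced in Sections 3–5 is local to each section.

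### 1.1 Related Work

Holte et al. [8] introduced the problem. They also asked for *fast online schedulers*, small programs that generate a possibly very long schedule. The $5/6$ threshold was conjectured by Chan and Chin [1] and proved by Kawamura [10]. Deciding schedulability is NP-hard [12], strongly so at density one [13], and PSPACE-complete [4].

The Kernel Conjecture fails for six tasks [14], and Dutu [3] reports a computer-assisted proof that the optimal cap for seven tasks is $81$. To our knowledge, no bound on $g(A)$ in terms of $h(A)$ alone was known.

Closest to our upper bound is the approximation scheme of Kleinberg and Mishra [12], which builds on [11]. It either rejects $A$ or schedules it with all frequencies relaxed by a factor $1+\varepsilon$. Its running time involves a tower of height $O(1/\varepsilon)$. We borrow their division of the tasks at a range of frequencies of low density. They serve that range by inserting extra days, which stretches deadlines. We must keep every deadline, and instead use a covering argument of Hardy–Littlewood type to cut and mend an optimal schedule.

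Our lower bound uses several known devices. Separating tasks by coprime frequencies goes back to Mok et al. [15]. The testers and the climber in Section 5 are modelled on the tests and the timer with bounded "ascent" of Fotakis et al. [4]. Numerical matching was connected to Pinwheel Scheduling in [9]. Levels that compute the description of the next level come from Gács [5] and Durand, Romashchenko and Shen [2]. We use none of the theorems of these papers.

## 2 Preliminaries

Schedules are indexed by $\mathbb Z$, and logarithms are binary. A *hop* of a task leads from one of its executions, or *visits*, to the next. In a valid schedule, the hops of task $i$ have length at most $a_i$. Validity is preserved by reversing time and by deleting holidays. *Erasing* a task turns its days into holidays.

The *state* at the start of a day lists the time since the last visit of each task. Valid schedules are walks in a finite state graph [8, 7]. A long walk splits into cycles and a bounded remainder, so no valid schedule has a limiting fraction of holidays above $h(A)$.

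Tasks with large frequencies are easy to add to a periodic schedule. The following lemma combines roundings from [8] and [6].

**Lemma 2.1 (Extension).** *Let $T,m$ be positive integers. Suppose the tasks with $a_i<T$ have a valid schedule of period $T$ and holiday density $\psi$. Let $d_1$ be the density of the tasks with $T\le a_i<Tm^3$, and $d_2$ that of the tasks with $a_i\ge Tm^3$. If*
$$\psi'=\psi-2d_1-(1+1/m)d_2-2/T>0,$$
*then $A$ has a valid schedule whose set of holidays has period $Tm^2$ and density at least $\psi'$. Each added task occupies one residue class, and these classes can be computed in time polynomial in $T$, $m$ and the size of $A$.*

*Proof.* Consider tasks of total density $\delta$ whose frequencies are multiples of $D$ and form a chain under divisibility. They fit into any $\lceil\delta D\rceil$ residue classes modulo $D$. Indeed, if we place them in increasing order, the unused days always form a nonempty union of classes modulo the current frequency. Always taking the first such class in mixed-radix order takes polynomial time.

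Round the frequencies in the first group down to the form $T2^j$. They then need at most $2d_1T+1$ of the holiday classes modulo $T$. Split the remaining holidays into classes modulo $Tm^2$. Round the frequencies in the second group down to the form $Tm^2\mu2^j$ with $m\le\mu<2m$, which costs a factor of at most $1+1/m$. Each $\mu$ gives one chain, so $(1+1/m)d_2Tm^2+m$ classes suffice. ∎

## 3 Spreading Holidays

The upper bound in Theorem 1.2 follows from the main result of this section.

**Theorem 3.1 (Spreading).** *Let $0<\varepsilon\le1/2$ and $m=\lceil100/\varepsilon\rceil$. There is a computable bound $B(\varepsilon)\le\operatorname{tow}(O(\log(1/\varepsilon)))$ with the following property. Every instance with $h(A)\ge\varepsilon$ has a valid schedule of holiday density greater than $h(A)-\varepsilon$ that arises from Lemma 2.1 with $Tm^2\le B(\varepsilon)$. In particular, $g(A)\le B(\varepsilon)$.*

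We first record two consequences.

**Corollary 3.2 (Linear cap).** *If $A$ has $k$ tasks and $h(A)\ge\varepsilon$, then $A$ remains schedulable when its frequencies are capped at $kB(\varepsilon)$.*

*Proof.* Serve the capped tasks in Round-Robin order on the holidays. ∎

**Corollary 3.3 (Approximation scheme).** *There are a computable function $f$ and an algorithm with running time $f(\varepsilon)\cdot\operatorname{poly}(|A|)$, where $|A|$ is the input length, that does one of the following. It returns a valid schedule of holiday density greater than $h(A)-\varepsilon$, or it correctly reports that no valid schedule has holiday density at least $\varepsilon$. The task of any given day can be computed from the output in polynomial time, for fixed $\varepsilon$.*

*Proof.* Reject if the density exceeds $1$. Otherwise at most $T$ tasks have $a_i<T$. For each $T\le B(\varepsilon)$, try all schedules of period $T$ for these tasks and apply Lemma 2.1 to the valid ones. Return the best result, or make the report if there is none. The output is a word of length $T$ and a list of residue classes. ∎

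### 3.1 Choosing the Scales

Let $h=h(A)\ge\varepsilon$, and put $\phi(x)=h+\sum_{a_i>x}1/a_i$, so that $\varepsilon\le\phi(x)\le1$. Define
$$\ell_0=m,\qquad \ell_{j+1}=\ell_j\big(m^7\ell_j^{\ell_j}\big)^{m^2}.$$
Let $J=\lceil\log_{1.01}(1/\varepsilon)\rceil$ and $B(\varepsilon)=\ell_{J+1}$. Since $\ell_{j+1}\le2^{2^{\ell_j}}$, this bound has the claimed size.

For some $j\le J$ we have $\phi(\ell_j)\le1.01\,\phi(\ell_{j+1})$. Put $\ell=\ell_j$ and $N=\ell^\ell$. The range $(\ell_j,\ell_{j+1}]$ splits into $m^2$ ranges $(U,V]$ with $V=m^7NU$. Fix one whose tasks have density at most $1/m^2$. We distinguish four kinds of tasks:

| small | medium | buffer | large |
|---|---|---|---|
| $a_i\le\ell$ | $\ell<a_i\le U$ | $U<a_i\le V$ | $a_i>V$ |

There are at most $\ell$ small tasks, so together they have at most $N$ states.

Take a periodic schedule of holiday density $h$ and erase the large tasks. Call the result $S$, and call its holidays *free* days. Their density $\psi$ is at least $\phi(V)$. Hence the medium tasks have density at most $\psi/100$.

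### 3.2 Finding a Cut

We will repeat a short piece of $S$. This requires enough free days near both ends of the piece to revisit the medium and buffer tasks.

Let $n(r)$ be the number of medium and buffer tasks with $\lfloor a_i/2\rfloor\le r$. These tasks have $a_i\le3r$, and there are at most $U$ medium tasks. Therefore
$$n(r)\le\psi r/10\quad\text{for all }r\ge1,\qquad n(r)\le4r/m^2\quad\text{for }r\ge m^2U.\tag{1}$$
A day is *good* if, for every $1\le r\le V$, the $r$ days before it and the $r$ days after it each contain at least $n(r)$ free days.

**Lemma 3.4 (Cut).** *There are good days $t_1<t_2$ on which the small tasks have the same state, such that $m^2U\le t_2-t_1\le m^4NU$ and the fraction of free days in $[t_1,t_2)$ is at least $\psi-1/m$.*

*Proof.* A day that is not good is an endpoint of a *witness*: an interval of $r+1$ days, with $r\le V$, that contains at most $n(r)$ free days. Call a witness *long* if $r\ge m^2U$, and *short* otherwise.

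Every finite family of intervals has a subfamily with the same union that covers no point more than twice. By (1), the free days inside long witnesses therefore have density at most $8/m^2$. Call all other free days *counted*. By averaging, some interval $I$ of $R=m^4NU$ days contains at least $(\psi-8/m^2)R$ counted days.

In an interval of $\lambda$ days with no good day, every counted day lies in a short witness. The covering argument and (1) bound their number by
$$2\cdot\tfrac{\psi}{10}(\lambda+2m^2U)\le(\psi-1/m)\lambda+m^2U.\tag{2}$$

Now partition $I$. Form a piece from its first good day to its last good day with the same state of the small tasks, and repeat on the days that follow. This gives at most $N$ such pieces, and at most $N+1$ remaining pieces without good days.

If the lemma fails, then every piece of the first kind also obeys the bound on the right of (2), with $\lambda$ its length. The number of counted days in $I$ is then at most
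$$(\psi-1/m)R+(2N+1)m^2U\le(\psi-1/m+3/m^2)R.$$
This contradicts the choice of $I$. ∎

### 3.3 Mending the Seam

*Proof of Theorem 3.1.* Put $T=t_2-t_1$. Repeat the days $[t_1,t_2)$ of $S$ periodically, and erase the tasks with $a_i\ge T$. The result is valid for the small tasks, since their states at $t_1$ and $t_2$ agree.

Process the medium and buffer tasks with $a_i<T$ in increasing order of frequency. Give each of them one unused free day among the $\lfloor a_i/2\rfloor$ days after $t_1$, and one among the $\lfloor a_i/2\rfloor$ days before $t_2$. This is possible because $t_1$ and $t_2$ are good and the two kinds of windows lie in different halves of the piece.

Any $a_i$ consecutive days within one copy of the piece contain an old visit of task $i$. Any $a_i$ consecutive days across a seam contain a new one. So the schedule is valid for all tasks with $a_i<T$. We have used at most $2(U+T/m^2)\le4T/m^2$ free days per period.

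Apply Lemma 2.1. Since $U<T$ and $Tm^3\le V$, we have $d_1\le1/m^2$ and $d_2\le1/m^2+\phi(V)-h$. The resulting holiday density is at least
$$\psi-\frac1m-\frac4{m^2}-2d_1-\Big(1+\frac1m\Big)d_2-\frac2T\;\ge\;h-\frac2m-\frac{10}{m^2}\;>\;h-\varepsilon\ge0.$$
Finally, $Tm^2\le V\le B(\varepsilon)$. ∎

## 4 Engineering the Tower

For the lower bound, we need instances that dictate when their holidays may occur. A scheduler can always delete a holiday and so gain one day. The following definition allows for this gain, up to a bounded error.

A *calendar* is a function $K:\mathbb Z\to\{0,1,2,\dots\}$ with a period $\Pi$. Its arguments are called *ticks*, and tick $t$ has $K(t)$ *places*.

**Definition 4.1.** An instance *enforces* $K$ at real *tick length* $\Lambda\ge200\max K$ if the following hold.

- **(E1)** Some valid schedule has exactly $K(t)$ holidays in $[t\Lambda,(t+\frac14)\Lambda)$ for each $t$, and no other holidays.
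- **(E2)** Consider any valid schedule whose consecutive holidays are at most $\Pi\Lambda/10$ apart and continue in both directions. After possibly reversing time, its holidays can be assigned in order to distinct places so that holidays $x\le x'$ in ticks $t\le t'$ satisfy
$$x'-x\ge(t'-t-\tfrac12)\Lambda-u,$$
where $u$ is the number of unused places in ticks $t,\dots,t'$.

**Proposition 4.2 (First calendar).** *Every nonzero calendar is enforced by some instance at some tick length.*

**Proposition 4.3 (Next calendar).** *There are calendars $K_{N,c}$, for all sufficiently large $N$ and all $4\le c\le N$, with the following properties.*

*(a) $K_{N,c}$ has average at least $c/890$ and vanishes on some $N$ consecutive ticks.*

*(b) Let $N'=2^{2^{\lfloor\sqrt{\log N}\rfloor}}$. If an instance enforces $K_{N,c}$ at tick length $\Lambda$, then some instance enforces $K_{N',c'}$ at tick length $\Lambda'$, where $4\le c'\le N'$ and $c'/\Lambda'\ge2^{-22}c/\Lambda$.*

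*Proof of the lower bound in Theorem 1.2.* Start from $K_{N_0,4}$ for a large constant $N_0$. The two propositions give instances $A_j$ that enforce calendars with parameters $N_j$, where $N_{j+1}=N_j'$. By (E1) and (a), $h(A_j)\ge\gamma2^{-22j}$ for a constant $\gamma>0$.

We claim that $g(A_j)\ge N_j$. A valid schedule to which (E2) does not apply has a gap longer than $\Pi\Lambda/10\ge N_j$. In any other valid schedule, (a) gives two consecutive holidays whose ticks differ by some $\delta>N_j$. Their distance is at least $(\delta-\frac12)\Lambda-(\delta+1)\Lambda/200\ge N_j$.

The numbers $s_j=(\log N_j)^{1/4}$ satisfy $s_{j+1}\ge2^{s_j}$, so $N_j\ge\operatorname{tow}(j)$. Take the largest $j$ with $\gamma2^{-22j}\ge\varepsilon$. ∎

The rest of this section proves Proposition 4.3. Each added task will be either *early* or *late*, and these choices encode a counter. The calendar alternates between checking the encoding and allowing a limited number of tasks to change sides.

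### 4.1 The Equations

Fix a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^w$ with $8\mid w$, in which every codeword has $w/2$ ones and any two codewords differ in at least $w/4$ positions. For example, concatenate a Reed–Solomon code with a Hadamard code and append the complement.

Let $\pi$ be a program, to be chosen in Section 4.4. For $x\in\{0,1\}^N$, let $\mathrm{next}(x)$ be the $N$-bit output of $\pi$ on $(N,c,x)$ within $N^3$ steps of a fixed universal Turing machine, or $0^N$ if there is none. The last three bits of $x$ are its *switches*.

The *stored bits* are three registers of $w$ bits each, indexed modulo $3$, together with $w/8$ *output bits* and two *small bits*. For each *phase* $\varphi\in\mathbb Z_3$, consider this condition:

> For some $x$, register $\varphi$ holds $\mathrm{Enc}(x)$, register $\varphi+1$ holds $\mathrm{Enc}(\mathrm{next}(x))$, and register $\varphi+2$ is zero. Every output bit equals the first switch of $x$. The two small bits equal the second and third switches.

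We express it by the Cook–Levin tableau circuit, which has size $\operatorname{poly}(N)$ and bounded fan-out. Each phase has its own copy of the circuit, with free input wires for $x$.

We translate the circuit into *equations*, each saying that a sum of at most three $0/1$ variables equals a constant. The equations of a phase are distributed over four *checks*.

1. Each wire and each stored bit is represented by a path with an even number of variables. Consecutive variables satisfy $z+z'=1$, and these equations alternate between checks 2 and 3. The path thus supplies copies of a value and of its negation. Every use below takes a fresh copy.
2. Check 1 contains the equations for gates, constants and comparisons with stored bits. An AND gate with inputs $a,b$ uses four new wires and the equations
$$m_{00}+m_{01}+a=m_{10}+m_{11}+\bar a=m_{00}+m_{10}+b=m_{01}+m_{11}+\bar b=1.$$
They have a unique solution, in which $m_{11}=a\wedge b$.
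3. The variables of the other two phases' circuits are instead set to $0$, in check 1.
4. For each check, each stored bit has a *bundle* of $c$ further variables, or of one variable if the bit is small. Each bundle variable is made equal to the bit by an equation $z+z'=1$ with a path variable. This equation goes into check 4 for the bundle of check 1, and into check 1 otherwise.
5. Finally, add a complemented mirror image of every variable, equation, stored bit and bundle. Whenever a variable $z$ lies in no equation or bundle of a check, add $z+\tilde z=1$ to that check, where $\tilde z$ is its mirror. This happens at least once per phase for each variable.

Call the stored bits and their mirrors *cells*, and number them $1,\dots,C$, where $C<7w$. In each check, the variables $z_1,\dots,z_V$ are now partitioned into *blocks*: the equations, and one bundle per cell. We have $c\le V=\operatorname{poly}(N)$.

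Put $R=2V^2$. Let $c_g$ be the bundle size of cell $g$. Set $k_g=R/2$, except for the four small cells: the mirror of the second small bit has $k_g=2$, and the other three have $k_g=1$.

The *distance* between two solutions is the number of variables in which they differ, plus $\sum c_gk_g$ over the cells in which they differ. It is at most
$$n=V+\sum_g c_gk_g.$$
We use paths of equal length for stored bits with equal bundle size. Changing a register or output bit then contributes a fixed amount $\omega\ge cR$ to the distance. The two small bits contribute constants $\omega_1$ and $\omega_1+1$. Put $c'=\omega w/8$.

Compare a solution of phase $\varphi$ for $x$ with a solution of phase $\varphi+1$ for $x'$. One register and one circuit are cleared, and one register and one circuit are filled. Codewords and paths are half ones, so this contributes a fixed amount $D$. The distance is
$$D+\omega\cdot d_H\big(\mathrm{Enc}(\mathrm{next}(x)),\mathrm{Enc}(x')\big)+c'\delta_1+\omega_1\delta_2+(\omega_1+1)\delta_3,\tag{3}$$
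where $d_H$ is the Hamming distance and $\delta_i\in\{0,1\}$ records whether switch $i$ differs between $x$ and $x'$.

Define the *budget* $\beta=D+c'+\omega_1+1$, which is at most $n$. If $x'\ne\mathrm{next}(x)$, the second term of (3) is at least $2c'$. Hence
$$\text{distance at most }\beta\quad\Longrightarrow\quad x'=\mathrm{next}(x).\tag{4}$$

### 4.2 The Calendar and the Tasks

Put $M=4R(C+1)\le28Rw$. The calendar is built from the following parts.

- A *session* is an interval of ticks, with *offsets* $-M,\dots,M$ from its centre.
- A *round* consists of an early session and a late session, whose centres are $10M$ apart.
- A *frame* consists of two rounds for each check, followed by a *bonus round*.

The two rounds of a check are $100M$ ticks apart. All other consecutive rounds are $98M$ apart. So a frame has $890M$ ticks, and we let frame $0$ begin at tick $0$. Frame $f$ uses phase $f\bmod3$, so $\Pi=2670M$.

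There will be $2n$ new tasks. Each has a *slope* $s\in[0,2M]$, and its frequency is $\lfloor(100M+s+\frac14)\Lambda\rfloor$.

- Variable $z_i$ has a *low* task of slope $i$ and a *high* task of slope $i+R$.
- Cell $g$ has $c_gk_g$ *resting* tasks of slope $8Rg$.
- Cell $g$ also has $c_gk_g$ *moving* tasks. Of these, $c_g$ have slope $8Rg+R-k_g+1$, and the others have slope $8Rg+1$.

In a check, each block has a *position* $y$. For an equation, $y$ is $V$ times the least index of its variables. For the bundle of cell $g$, it is $y=4Rg$. The places of the check are as follows.

| | First round | Second round |
|---|---|---|
| Variable $z_i$ in the block at $y$ | one at $y-i$ | |
| Equation at $y$ with $v$ variables and right side $b$ | | $v-b$ at $y$, and $b$ at $y+R$ |
| Cell $g$ at $y$ | $c_g$ at $-y+e$, for $0\le e<k_g$ | $c_g$ at $y+e$, for $0\le e<k_g$ and for $e=R$ |

The table applies to both sessions, except that the late session exchanges $b$ and $v-b$. Each of these sessions has $n$ places.

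The bonus round has $n$ early places and $n+\beta$ late places. Since $n\le cM/4$, each of its sessions can provide them by ticks with $c$ places and fewer than $c$ ticks with one place.

All other ticks have no places. This defines $K_{N,c}$, with values in $\{0,1,2,3,c\}$. A frame has at least $18n\ge54wcR\ge cM$ places, and consecutive rounds are separated by more than $M\ge N$ empty ticks. This proves Proposition 4.3(a).

### 4.3 Passing a Check

A *passage* of a check assigns each new task one place in each of the two rounds. No place is used twice, and a task is either early in both rounds or late in both. The offset of a task may increase by at most its slope.

Given a solution of the equations, its *early set* consists of the following tasks:

- the high task of each variable with value $1$, and the low task of each variable with value $0$;
- the resting tasks of each cell with value $1$, and the moving tasks of each cell with value $0$.

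When one solution replaces another, the number of tasks that leave the early set equals their distance.

**Lemma 4.4 (Checks).** *A set of tasks is the set of early tasks in passages of all four checks of a phase if and only if it is the early set of a solution of that phase.*

*Proof.* Given a solution, start both tasks of $z_i$ at $y-i$, so that they land at $y$ and $y+R$. Send the resting tasks of a cell from $-y+e$ to $y+e$. Send its moving tasks from $-y+e$ to the next offset of the cell after $y+e$. The resting tasks share their session with the high tasks of the bundle, and the moving tasks share theirs with the low tasks. Every place is used once.

Conversely, consider any passage. By the table, the sum of the offsets of all second-round places, minus that of all first-round places, equals the sum of all slopes. So every offset increases by *exactly* the slope.

*Low and high tasks.* These cannot start at a cell's places, as they would land at a negative offset. They therefore fill the $2V$ first-round places of the variables. Suppose a task of $z_i$ starts at the place of $z_j$, in the block at $y$. It lands at $y+i-j$ or $y+R+i-j$. The $V-1$ ticks before $y$ and before $y+R$ have no places, so $i\ge j$. Summing over these tasks gives $i=j$ for each of them.

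Thus exactly one task of each variable is early. Set $z_i=1$ if it is the high task. The second-round places then force all equations of the check.

*Cell tasks.* Suppose a task of cell $g$ starts in cell $g_0$ and lands in cell $g_1$. Comparing offsets gives $g_0+g_1=2g$. The tasks of cell $1$ therefore stay in cell $1$ and fill its remaining places. By induction, the same holds for every cell. Summing offsets over the early places of cell $g$ gives
$$\sum_{\text{early tasks of cell }g}(s-8Rg)\;+\;R\sum_{z_i\text{ in its bundle}}z_i\;=\;c_gR.$$

If all four checks are passed with the same early tasks, then all equations hold, so the bundle variables equal the value of the cell. The moving tasks have positive excesses $s-8Rg$, with total $c_gR$. Hence none of them is early if the value is $1$, and all of them are early if it is $0$. Exactly $c_gk_g$ tasks of the cell are early, so this determines the resting tasks too. ∎

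### 4.4 The Counter

The program $\pi$ should produce the next calendar $K'=K_{N',c'}$. Let $\Pi'$ be its period. We spread each of its ticks over $16$ frames. For $f=16t+i$ with $0\le i<16$, put
$$\kappa(f)=\begin{cases}c'&\text{if }K'(t)=c'\text{ and }i=0,\\1&\text{if }i<K'(t)\le3,\\0&\text{otherwise.}\end{cases}$$
The program reads the first $N-3$ bits of $x$ as a counter $f$ and replaces it by $(f+1)\bmod16\Pi'$. It flips switches 1 and 3 if $\kappa(f)=0$, switches 1 and 2 if $\kappa(f)=1$, and only switch 3 if $\kappa(f)=c'$. By (3),
$$\text{the step from }x\text{ to }\mathrm{next}(x)\text{ has distance }\beta-\kappa(f).\tag{5}$$

This description is self-referential, because $K'$ depends on $\pi$. However, the calendar uses only the *text* of $\pi$, as constants in the first row of a tableau. The tableau is a grid of identical constant-size circuits. So the variables can be numbered such that all parameters, the block of a given variable, and each equation are computable in time polynomial in $\log N+|\pi|$. By the table, the same holds for each value $K_{N,c}(t)$ with $0\le t<\Pi$. This computation never runs $\pi$.

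Kleene's recursion theorem lets $\pi$ use its own text, so a program as described exists. Since $\log N'=N^{o(1)}$, for large $N$ the counter fits into $N-3$ bits and $\pi$ finishes within $N^3$ steps. Also $4\le c'=\operatorname{poly}(N)\le N'$.

*Proof of Proposition 4.3(b).* Let $A$ enforce $K_{N,c}$ at tick length $\Lambda$. Add the new tasks to obtain $A'$, and put $\Lambda'=16\cdot890M\Lambda$. From $cM/224\le c'\le cM$ we get $\Lambda'\ge200c'$ and $c'/\Lambda'\ge2^{-22}c/\Lambda$.

*Property (E1).* In the schedule given by (E1) for $A$, a new task may hop up to $100M+s$ ticks. Run the counter with value $0$ in frame $0$, and pass the checks by Lemma 4.4. Between rounds that are $98M$ apart, every hop except from early to late is allowed.

In a bonus round, serve each task in its current session. Serve the tasks that must leave the early set a second time, in the late session. By (5), frame $f$ retains exactly $\kappa(f)$ holidays. This gives (E1) for $K'$.

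*Property (E2).* Take a valid schedule of $A'$. Erasing the new tasks gives a schedule of $A$ to which (E2) applies, because their frequencies are below $\Pi\Lambda/10$. So the visits of the new tasks and the holidays of $A'$ are assigned to places. A hop over $\delta$ ticks and $u$ unused places satisfies
$$(\delta-\tfrac12)\Lambda-u\le(100M+s+\tfrac14)\Lambda.\tag{6}$$
As $u\le(\delta+1)\Lambda/200$, this gives $\delta\le103M$. Thus no task can skip a round. Nor can it hop from an early session to the late session of the next round, which is at least $106M$ ticks away.

A check round has only $2n$ places. It therefore contains each new task exactly once, and has no holiday and no unused place. The $n$ early tasks are the same in all eight check rounds of a frame. Within a check, (6) holds with $u=0$, so $\delta\le100M+s$ and we have a passage. By Lemma 4.4, each frame determines a solution of its phase.

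A task that leaves the early set must occur in both sessions of the intervening bonus round. Hence the distance, the number of holidays and the number of unused places of that round sum to at most $\beta$. By (4), the counter advances correctly in every frame. Renumber the frames to agree with the counter. By (5), frame $f$ has at most $\kappa(f)$ holidays and unused places in total.

Assign the holidays of frame $f$ to tick $\lfloor f/16\rfloor$ of $K'$. Let $x\le x'$ be holidays in frames $f,f'$, with new ticks $t,t'$. Then $f'-f\ge16(t'-t)-2$. The number of unused old places between them is at most the number $u'$ of unused new places in ticks $t,\dots,t'$. So (E2) for $A$ gives
$$x'-x\ge(f'-f-1)\Lambda'/16-u'\ge(t'-t-\tfrac12)\Lambda'-u'.\qquad∎$$

## 5 Engineering the First Calendar

It remains to prove Proposition 4.2. Here the holiday density may be as small as we like.

We group the days into *weeks* of $W$ days, and call a position within the week a *column*. The instance will have one spare day every $H$ weeks. At prescribed times, one task faces a hop that is a day too long, so the spare day must be deleted. Other tasks store these times redundantly.

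### 5.1 The Instance

Let $K$ have period $\Pi$, and choose a sufficiently large prime $L$. Choose an $L$-periodic set $Y\subset\mathbb Z$, without two consecutive elements, that consists of $K(t)$ integers from each interval
$$[(t+0.1)L/\Pi,\;(t+0.2)L/\Pi].$$
Let $X$ be its complement. We write $|X|$ and $|Y|$ for their numbers of residues modulo $L$. Put $r=10L+1$. Choose $Z\ge10r$ coprime to $6L$ such that $P=ZL+1$ is not divisible by $3$.

There are $r$ *lanes*, each with a *tag* $\tau$ and a *size* $n$. Three are *main* lanes, denoted $\lambda_-,\lambda_0,\lambda_+$. The others are *auxiliary*: $L$ *ladder* lanes, numbered $1,\dots,L$, and $9L-2$ *memory* lanes. The auxiliary tags are distinct primes greater than $5PZ$.

These choices are now fixed, and asymptotic notation refers to a further integer $p\to\infty$. The main tags $\tau_-,\tau_0,\tau_+$ are products of two primes each, using six distinct primes in $[p,2p]$. For each main lane $\lambda$, fix a prime factor $p_\lambda$ of the tag of *another* main lane. Choose a prime $F\in[p^2,2p^2]$, and put
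$$W=p^3,\qquad Q=3\tau_-\tau_0\tau_+,\qquad H=2PZQ.$$

The size of a memory lane is one of eight numbers, each used at least $L$ times. They are the six primes, $2P$ and $Z$. A memory lane of size $2P$ has *owner* $\lambda_+$, and one of size $Z$ has owner $\lambda_-$. Otherwise its owner is the main lane whose tag its size divides.

A task with *period* $b$ and *allowance* $d$ has frequency $bW+d$.

**Fixed tasks** have allowance $0$. There are $W-r$ *padding* tasks of period $1$. Each lane has $\tau-1$ *anchors* of period $\tau$, and $n-1$ *blockers* of period $n\tau$. It also has the following *extra blockers*.

| Lane | Size $n$ | Extra blockers |
|---|---|---|
| $\lambda_+$ | $6P$ | none |
| $\lambda_0$ | $3$ | one of period $6P\tau$, and $\lvert X\rvert$ of period $6ZL\tau$ |
| $\lambda_-$ | $6Z$ | $\lvert Y\rvert$ of period $6ZL\tau$ |
| ladder | $L$ | one of period $3n\tau$ |
| memory | as above | one of period $3n\tau$ |

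**Movers** have positive allowance, and each has a set of *own* lanes.

- The *reader* has period $Q$ and allowance $1$. Its own lanes are the main lanes.
- The *climber* has allowance $1$, and its own lanes are the ladder lanes. Its period is the product of $3F$, all ladder tags, one prime from each main tag, and an integer in $[1,L)$. This integer is chosen to make the period congruent to $H$ modulo $L$.
- A *tester* has two own lanes: a main lane $\lambda$ and an auxiliary lane with tag $q$. Its period is $2PZL\tau_\lambda p_\lambda qF$.

Ladder lane $j$ has a tester with $\lambda_+$, of allowance $j$. If $j\in X$, it also has a tester with $\lambda_-$, of allowance $r$. Each memory lane has a tester with its owner. Its allowance is $5L$ if the owner is $\lambda_0$, and $5L-1$ otherwise.

Fixed tasks have periods $O(p^2)$, the climber and testers have periods $\Theta(p^5)$, and $Q,H=\Theta(p^6)$. The instance is completed by *fillers* of allowance $0$, which we define next.

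### 5.2 The Intended Schedule

Put $\lambda_-,\lambda_0,\lambda_+$ in columns $-1,0,1$, and ladder lane $j$ in column $1+j$. The memory lanes take the other columns of $[-5L,5L]$, with the four outermost owned by $\lambda_0$. Padding takes all remaining columns.

A lane is *open* in a week if no fixed task occupies its column. Place the fixed tasks on residue classes so that the lanes are open in the following weeks $t$.

- Lane $\lambda_+$ is open for $t\equiv0\pmod{6P\tau_+}$.
- Lane $\lambda_-$ is open for $t\equiv jH-Q\pmod{6ZL\tau_-}$ with $j\in X$.
- Lane $\lambda_0$ is open for multiples $t$ of $3\tau_0$, unless $t\equiv0\pmod{2P}$ or $t\equiv jH-Q\pmod{2ZL}$ with $j\in X$.
- An auxiliary lane is open when $\tau\mid t$, $3\nmid t$ and $t\equiv v\pmod n$. For ladder lane $j$, take $v=jH-Q$. For a memory lane, take the common residue modulo $n$ of the open weeks of its owner.

The reader takes the weeks divisible by $Q$. In each of them, exactly one main lane is open.

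Give the other movers distinct residues modulo $F$, so that they never meet. The climber takes weeks that are $1$ modulo $3$ and divisible by all ladder tags. It then visits ladder lanes $1,\dots,L$ cyclically. By the Chinese remainder theorem, each tester has a class of weeks not divisible by $p_\lambda$ in which its main lane is open when $3\mid t$ and its auxiliary lane is open otherwise. Thus the testers also avoid the reader.

Cover all remaining days by fillers, one per residue class, as follows. In a main lane $\lambda$, consider the remaining weeks divisible by $p_\lambda$. The even ones form classes modulo $H$, and the odd ones form classes modulo $2ZLQ$. Treat all other remaining days separately for each lane and each residue modulo $F$. At most one mover is involved, so they form classes of weeks with a modulus $O(p^5)$. Only $O(1)$ distinct periods are needed.

Finally, remove the filler of $\lambda_0$ in the weeks congruent to $-6\tau_0p_{\lambda_0}$ modulo $H$. This completes the instance. It satisfies
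$$\sum_{\text{tasks}}\frac1{bW}=1-\frac1{HW}.\tag{7}$$
There is now one spare day between weeks $jH-Q$ and $jH$, for each $j$.

All hops are valid, except that a hop of the reader from $\lambda_-$ to $\lambda_+$ is one day too long. These are exactly the hops from week $jH-Q$ to week $jH$ with $j\in X$. Delete the spare days inside them. The result is a valid schedule with one holiday for each $j\in Y$. Put
$$\widehat H=HW-1+|Y|/L,\qquad\Lambda=L\widehat H/\Pi.$$
Holiday $j$ lies within $\widehat H$ days of $j\widehat H$. For large $L$ and $p$, this proves (E1), and $\Lambda\ge200\max K$.

### 5.3 The Cost of Short Hops

Now consider an arbitrary valid schedule. If a task has period $b$, the *loss* of one of its hops of length $\ell$ is $\max\{0,bW-\ell\}/(bW)$. We count losses only for fixed tasks and movers.

**Lemma 5.1 (Loss).** *Let $1\le k\le L$ be an integer. In any interval of at most $(k-\frac1{50})HW$ days, the number of holidays plus the total loss of the hops inside the interval is at most $k+O(p^{-4}/W)$.*

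*Proof.* Let $\mu_b$ be the uniform distribution on $\{0,\dots,bW-1\}$. Convolve the indicator of $[0,kHW)$ with $\mu_b$ once for each distinct period $b\ne H$, and call the result $f$. Then $\sum_sf(s)=kHW$. These periods sum to at most $(2ZL+2)Q=H/Z$. So $f=1$ on $[\Delta,kHW)$, where $\Delta=HW/Z$. Translate the given interval into $[2\Delta,kHW)$.

For every period $b$, we can write $f=\mu_b*f_b$ with $f_b\ge0$. If $b\ne H$, then also $f_b\le1$, and $f_b=1$ on $[\Delta,kHW)$. For a task of period $b$, let $\nu(t)$ count its visits in $[t,t+bW)$. Then
$$\sum_{\text{visits }s}f(s)=\frac1{bW}\sum_tf_b(t)\,\nu(t).$$
Now $\nu(t)-1$ is the number of hops contained in the window, minus the number that jump over it. A hop of length $\ell<bW$ is contained in $bW-\ell$ windows. A hop longer than $bW$ jumps over at most $d$ windows, and only $O(H/b)$ such hops matter. Hence
$$\sum_{\text{visits }s}f(s)\ge\frac{kH}{b}+(\text{loss of the task in the interval})-O\Big(\frac{dH}{b^2W}\Big).$$
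Sum over all tasks. By (7), the first terms add up to $kHW-k$. Only the $O(1)$ movers have $d>0$, and their error terms are $O(p^{-4}/W)$. Each holiday in the interval has weight $1$, and the total weight is $kHW$. ∎

### 5.4 Around a Holiday

The *snapshot* of a holiday $x$ consists of the days within distance $0.9HW$ of $x$.

**Lemma 5.2 (Snapshot).** *For large $p$, every snapshot has the following properties.*

*(a) It contains no other holiday, and each fixed task occupies exactly one residue class modulo its frequency.*

*(b) The lanes occupy $r$ consecutive columns, with $\lambda_0$ in the middle. Lane $\lambda_+$ is at offset $\sigma\in\{1,-1\}$ from $\lambda_0$.*

*(c) There is a residue $t^*$ modulo $LH$ such that $x$ is within $HW/8$ days of the day of $\lambda_0$ in a week $t^*+jH$ with $\sigma j\in Y$.*

*(d) Call the class of weeks of the extra blocker of an auxiliary lane its* key. *Then $\sigma$ and $t^*$ are determined by the keys of any two ladder lanes and of any one memory lane of each size.*

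*Proof.* Every hop of a fixed task or mover that meets the snapshot lies, together with $x$, in an interval of at most $0.98HW$ days. By Lemma 5.1 with $k=1$, its loss is $O(p^{-4}/W)$. A nonzero loss of a fixed task is $\Omega(p^{-2}/W)$, so these tasks have no loss. The lemma also excludes a second holiday, which proves (a). Each hop of a mover has length $bW+O(p^2)$.

*Lanes.* The snapshot is longer than the least common multiple of the frequencies of any two fixed tasks, so their classes are disjoint. Padding leaves $r$ columns. The tags are pairwise coprime, so anchors of different lanes lie in different columns. Hence each lane has one column, in which its anchors leave one class of weeks modulo $\tau$.

The period of a blocker or extra blocker is divisible by no other lane's tag, so it lies in its own lane. The blockers leave one class modulo $n\tau$, and the extra blockers lie in that class.

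Start the weeks in a largest gap between lanes. This gap has length at least $W/r$, so each hop of a mover spans exactly $b$ weeks. Its column increases by at most its allowance.

*Stray visits.* If a lane is not an own lane of a mover, then its tag has a prime factor above $5PZ$ that does not divide the mover's period. So it receives at most one of any $5PZ$ consecutive visits. Consequently, the climber and every tester make $L+1$ consecutive visits to own lanes. The reader makes between $3PZ$ and $4PZ$ visits in the snapshot, of which at most $r$ are outside the main lanes.

*The reader.* Write its weeks as $y+Qu$, and call $u$ the *step*. Lane $\lambda_+$ is open in at most one class of steps modulo $2P$. Lane $\lambda_-$ is open in at most $|X|$ classes modulo $2ZL$, all within one class modulo $2Z$. So $\lambda_0$ must be open at some step. It is then closed exactly in one class $\alpha$ modulo $2P$ and in $|X|$ classes modulo $2ZL$. The latter are disjoint from $\alpha$, so they have the opposite parity.

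The snapshot contains $Z$ consecutive steps of $\alpha$. They are distinct modulo $2Z$, so $\lambda_-$ serves at most one of them. Thus $\lambda_+$ serves some of them, and its open class is $\alpha$. Each of the other $|X|$ classes has more than $r$ steps in the snapshot, so it is an open class of $\lambda_-$. We conclude that exactly one main lane is open at each step. Moreover, the open weeks of every main lane are congruent to $y$ modulo $3\tau$.

*The testers.* A tester runs through the residues modulo $3$. Its main lane is open only at residue $y$, and its auxiliary lane is closed at the residue of its key. Four consecutive visits to own lanes therefore show the following.

1. The key is congruent to $y$ modulo $3$.
2. The tester moves in both directions, so its two columns differ by at most its allowance.
3. Its main lane has an open week congruent to the key modulo the size of the auxiliary lane, since that size divides the tester's period.

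By 1, no auxiliary lane is open in a week of the reader. So the reader always takes the unique open main lane. It moves $\lambda_0\to\lambda_+\to\lambda_0$ somewhere in the snapshot, because at most two of the $Z$ steps above are adjacent to an open step of $\lambda_-$. It also moves $\lambda_0\to\lambda_-\to\lambda_0$, because $Z$ consecutive steps of a class modulo $2ZL$ are distinct modulo $2P$.

Hence $\lambda_+$ and $\lambda_-$ are the two neighbours of $\lambda_0$. By 2, all $r=10L+1$ lanes are within $5L$ columns of $\lambda_0$. This proves (b).

*The climber.* Its period is a unit modulo $L$, and each ladder lane is open in only one class modulo $L$. So its $L+1$ visits form a closed tour of all ladder lanes. Its column rises by at most one per hop. These columns are therefore consecutive and are visited in increasing cyclic order.

Ladder lane $j$ is within $j$ columns of $\lambda_+$, so it lies at offset $\sigma(1+j)$ from $\lambda_0$. Its key is therefore congruent to $v+\sigma jH$ modulo $L$, for some $v$.

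*The forbidden weeks.* Let $w_+$ and $w_-$ be open weeks of $\lambda_+$ and $\lambda_-$. Define $t^*$ by
$$t^*\equiv y\ (\mathrm{mod}\ Q),\qquad t^*\equiv w_+\ (\mathrm{mod}\ 2P),\qquad t^*-\sigma Q\equiv w_-\ (\mathrm{mod}\ Z),\qquad t^*-\sigma Q\equiv v\ (\mathrm{mod}\ L).$$
The moduli are pairwise coprime, with product $LH$. Two ladder keys determine $\sigma$ and $v$. By 1 and 3, the memory keys determine the other residues. This proves (d).

Let $j\in X$. Lane $\lambda_+$ is open in week $t^*+\sigma jH$. By 3, applied to ladder lane $j$, lane $\lambda_-$ is open in week $t^*+\sigma jH-\sigma Q$. Between these two weeks, the reader would have to rise by two columns. So they cannot both lie in the snapshot, and week $t^*+\sigma jH$ is more than $0.89HW$ days from $x$.

The holiday $x$ lies between two consecutive weeks of $t^*+H\mathbb Z$. Since $Y$ has no consecutive elements, (c) follows. ∎

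### 5.5 Between Holidays

Let $x<x'$ be consecutive holidays with $x'-x\le LHW/10$. Number the weeks of their snapshots so that the day of $\lambda_0$ in week $t$ is $s_0+tW$ in the first and $s_0-\theta+tW$ in the second, where $-r\le\theta<W-r$.

**Lemma 5.3 (Persistence).** *The two snapshots have the same $\sigma$ and $t^*$. Their indices $j,j'$ from Lemma 5.2(c) satisfy $j<j'$ and $\theta\le j'-j-1$.*

*Proof.* Apply Lemma 5.1 with $k=\lceil(x'-x)/(HW)+0.1\rceil$. The total loss of the fixed tasks, from just before $x$ to just after $x'$, is at most
$$k-2+o(1)\le L/9.\tag{8}$$

Fixed tasks can only shift earlier. Suppose the class of weeks of a lane's task changes from $e$ to $e-a$, where $0\le a<b$. Its shift in days is congruent to $aW+\theta+\eta$ modulo $bW$, for some $|\eta|<r$. So its loss is at least $0.9\,a/b$.

Suppose the key of an auxiliary lane changes by $\delta\not\equiv0\pmod{3n\tau}$. We claim that $\sum a/b\ge1/3$ over its fixed tasks.

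- Suppose $\delta_0=\delta\bmod\tau$ is nonzero. The values $a$ of the anchors sum to $\delta_0$ modulo $\tau$, and each blocker has $a\ge\tau-\delta_0$. So the sum is at least $\delta_0/\tau+\frac12(1-\delta_0/\tau)$.
- Suppose $\delta_0=0$, but $\delta_1=\delta\bmod n\tau$ is nonzero. The values $a$ of the blockers sum to $\delta_1$ modulo $n\tau$, and the extra blocker has $a\ge n\tau-\delta_1$. So the sum is at least $\delta_1/(n\tau)+\frac13(1-\delta_1/(n\tau))$.
- Otherwise, the extra blocker has $a\ge n\tau$.

Each changed key thus costs at least $0.3$. By (8), fewer than $L/2$ keys change. By Lemma 5.2(d), $\sigma$ and $t^*$ are unchanged. Parts (a) and (c) of that lemma now give $j<j'$ and $k\le j'-j+1$.

It remains to bound $\theta$, and we may assume $\theta\ge1$. If $\theta\ge r$, the anchors of each lane lose at least $(\theta-r)/(2W)$. So (8) gives $\theta\le r+W/45$.

View the columns as a circle. Take a cut outside the arc of $\theta+r$ columns spanned by the new and old positions of the lanes. Consider the arc that runs forward from the cut to just before the old position. It contains $\min\{\theta,r\}$ fewer padding tasks in the second snapshot than in the first. These tasks only shift earlier, so they can leave the arc only across the cut.

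There are at least $W-\theta-r$ such cuts. So the padding loses at least
$$\min\{\theta,r\}\big(1-(\theta+r)/W\big).$$
By (8), we must have $\theta<r$, and then this loss is $\theta-o(1)$. As $\theta$ is an integer, (8) gives $\theta\le k-2\le j'-j-1$. ∎

*Proof of Proposition 4.2.* Only (E2) remains. Since $\Pi\Lambda\le LHW$, Lemma 5.3 applies to all consecutive holidays. Reversing time changes the sign of $\sigma$, so we may assume $\sigma=1$ throughout. Carry the numbering of weeks from each snapshot to the next. The holidays then receive increasing indices $j\in Y$, which we identify with the places of the ticks $\lfloor j\Pi/L\rfloor$.

For consecutive holidays, the days of $\lambda_0$ in Lemma 5.2(c) are at distance
$$(j'-j)HW-\theta\ge(j'-j)(HW-1)+1.$$
Now let $x<x'$ be any two holidays, with indices $j<j'$ and ticks $t\le t'$. Let $u$ be the number of unused places in ticks $t,\dots,t'$. There are at least $(j'-j)|Y|/L-L-u$ holidays in $(x,x']$. Summing the last inequality gives
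$$x'-x\ge(j'-j)\widehat H-L-HW/4-u\ge(j'-j-1)\widehat H-u.$$
Since $j'-j\ge(t'-t-0.1)L/\Pi$ and $L$ is large, this is at least $(t'-t-\frac12)\Lambda-u$. ∎

## 6 Conclusion

We have shown that the holiday gap of a Pinwheel Scheduling instance is bounded in terms of its holiday density alone, and that the best bound is a tower of logarithmic height. For each fixed $\varepsilon$, the $2^k$ Conjecture and the Kernel Conjecture therefore hold for all instances with $h(A)\ge\varepsilon$ and sufficiently many tasks.

Several questions remain. We made no attempt to optimise the constants in Theorem 1.2, and our examples have very many tasks. It would be interesting to determine the largest gap as a joint function of $k$ and $h(A)$. Moreover, our lower bound concerns schedules rather than algorithms. It leaves open whether the running time in Corollary 3.3 can be made elementary in $1/\varepsilon$.
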